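# Asymptotically Optimal Search Times for Large Swarms of Fast Agents Sweeping a Disk from Its Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart evaders of speed at most $V_T$ start in a disk of radius $R_0$. To detect all of them, $n$ agents of speed $V_s>V_T$, with line sensors of length $2r$, set out from its boundary. Francos and Bruckstein compared four protocols for this task and ranked the spiral pincer sweep first. We study how far its total search time can be reduced when $n\to\infty$ with $nr$ fixed.

When also $V_T/V_s\to0$, we find the optimal time over all protocols. The spiral pincer is slower by a factor of at most $2$, and this factor is attained. In the same limit we find the optimal time for sensors that stay radial. The optimal paths come from great circles on an auxiliary sphere. The time tends to $R_0/V_s$ exactly when $2nr\ge16GR_0/\pi$, where $G$ is Catalan's constant.

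For every fixed speed ratio we also find the limiting optimal time of protocols with radial sensors and one sector per agent, a class that contains the pincer sweeps. If that time is finite, $V_s\ge4V_T$ and $nr\le\pi R_0$, then for large even $n$ a same-direction sweep is faster than every protocol in the class.

## I. Introduction

This paper asks how quickly a swarm can guarantee the detection of all smart evaders that start in a disk. Francos and Bruckstein [1] evaluate protocols by their critical speed and by their total search time. To compare times, they fix a sweeper speed far above the evader speed. They then add sweepers until the combined sensor length is about the circumference of the disk. They conclude that pincer sweeps are better than same-direction sweeps.

With that much sensor length, travelling to the center takes about as long as sweeping the area. The spiral pincer pays these two costs one after the other. We determine how much of them can be paid at the same time.

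### A. Overview of Related Research

The model was introduced in [3]. The pincer protocols, and a lower bound on the critical speed, appear in [2]. Later papers treat spiral sweeps by a line formation [4] and pincer sweeps with fan-shaped sensors [5]. These works calculate the times of particular protocols. We know of no earlier matching bounds on the time when the combined sensor length is comparable to $R_0$.

Several of our tools are classical. Viewing a patrol in the frame of a moving target goes back to Koopman [7], and our slanted strokes are related to his crossover patrol. Washburn [8] bounds a channel patrol by the area it sweeps in that frame. Recent work on guarding a corridor is in [10]. Moving sensors as barriers against informed evaders are studied by McGee and Hedrick [6] and by Washburn [9], and our convoy is a barrier of this kind. The mixture of paths in Section III comes from Abel's solution of his integral equation.

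For motionless evaders the task is a lawn mowing problem [11], and the distance and area bounds in (3) below are standard there. In the moving-set models surveyed by Bressan [12], effort can be placed anywhere on the boundary of the contaminated set, so the travel constraint studied here does not arise.

### B. Contributions

All limits below have $n\to\infty$ through even integers with $nr$ and $R_0$ fixed, and the sweepers start at the boundary or outside it.

- We prove a lower bound on the time of every protocol with radial sensors. It holds for every $n$ and all speeds, provided $R_0>3r$ (Theorem 1).
- We attain this bound in the limit when also $V_T/V_s\to0$. In the same limit we find the optimum for freely oriented sensors (Theorem 2).
- For every fixed $V_s>V_T>0$, we find the limiting optimal time for radial sensors and one sector per sweeper. It is attained by the spiral pincer outside an explicit radius and by slanted strokes inside it (Theorem 3).
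- We give a same-direction protocol that beats this optimum whenever the optimum is finite, $V_s\ge4V_T$ and $nr\le\pi R_0$ (Theorems 4 and 5). So the ranking in [1] does not extend from the four protocols compared there to the two types of motion in general.

## II. Free, Radial and Sector Sweeps

An *evader* is any path of speed at most $V_T$ that starts in the closed disk of radius $R_0$ about the origin. A *sensor* is a continuously moving closed segment of length $2r$ whose center has speed at most $V_s$. Sensors may overlap. As in all protocols of [1], every center starts at distance at least $R_0-r$ from the origin. Subject to this, the protocol chooses the starting positions. It *finishes by time* $T$ if every evader meets a sensor during $[0,T]$.

We consider three nested classes of protocols.

- A *free* protocol has no further restriction.
- In a *radial* protocol, each sensor always lies on a line through the origin. The protocols of [1] are radial until their end-games.
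- A *sector* protocol is a radial protocol in which $n$ rays from the origin cut the plane into $n$ closed sectors, and each center stays in its own sector. The pincer sweeps described in [1] are of this kind. We require neither equal sectors nor symmetric motion.

Let $T_{\rm free}\le T_{\rm rad}\le T_{\rm sec}$ be the infima of the finishing times in these classes. Put

$$
\nu=\frac{V_T}{V_s},\qquad \omega=\sqrt{1-\nu^2},\qquad a=\frac{nr}{\pi}.
$$

The combined sensor length is $2\pi a$. In all limits, $n\to\infty$ through even integers with $a$ and $R_0$ fixed, so $r=\pi a/n\to0$. In constructions and proofs we choose the unit of time so that $V_s=1$. The polar coordinates of a sensor center are $(\rho,\theta)$.

## III. Great-Circle Sweep

### A. Lower Bound on the Sweep Time

For $0<R\le s$ define

$$
F(R,s)=\frac1s\int_0^R(R-y)\sec\frac{\pi y}{2s}\,dy,\qquad
S(R)=\min\{s\ge R:\ F(R,s)\le a\}. \tag{1}
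$$

The function $F$ is finite and continuous, including at $s=R$. It decreases strictly to $0$ as $s$ grows, so $S(R)$ is well defined.

A radial sensor sweeps area only through tangential motion. The next lemma gives the exact trade-off between that motion and depth.

**Lemma 1.** *Let $y:[0,T]\to[0,\infty)$ be Lipschitz with $y(0)=0$. Let $w\ge0$ be measurable, with $w^2+\dot y^2\le1$ almost everywhere. Then, with $\kappa=\pi/(2T)$,*

$$
\int_0^T w\sec(\kappa y)\,dt\le T.
$$

*Proof.* On a sphere of radius $1/\kappa$, consider for $t<T$ the point of latitude $\kappa y(t)<\pi/2$ and longitude $\kappa\int_0^t w\sec(\kappa y)$. Its speed is $\sqrt{w^2+\dot y^2}\le1$. It starts on the equator at longitude $0$. Every point of longitude $\pi/2$ is at distance exactly $T$ from there. Hence the longitude stays below $\pi/2$ for $t<T$. ∎

**Theorem 1.** *For every $n$, all speeds and $R_0>3r$,*

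$$
V_sT_{\rm rad}\ge S(R_0-3r), \tag{2}
$$

$$
V_sT_{\rm free}\ge\max\Big\{R_0-2r,\ \frac{R_0^2}{2a}-\frac{\pi r}{2}\Big\}. \tag{3}
$$

*Proof.* Suppose a protocol finishes by time $T$. Evaders may stand still, so every point of the disk is swept. Sweeping the origin requires $T\ge R_0-2r$. The $r$-neighborhood of a curve of length $T$ has area at most $2rT+\pi r^2$, so $\pi R_0^2\le n(2rT+\pi r^2)$. This proves (3).

Now let the protocol be radial. For $r<\xi\le R_0$, sensor $i$ meets the circle of radius $\xi$ only when $|\rho_i-\xi|\le r$, and then only at angle $\theta_i$. Therefore

$$
2\pi\le\sum_i\int_{\{t:\,|\rho_i(t)-\xi|\le r\}}|\dot\theta_i|\,dt. \tag{4}
$$

Let $\kappa=\pi/(2T)$ and $y_i=\max\{0,R_0-r-\rho_i\}$. Let $w_i=\rho_i|\dot\theta_i|$, taken to be $0$ when $\rho_i=0$. The pair $y_i,w_i$ satisfies the hypotheses of Lemma 1. For $r<\xi<R_0-2r$ put

$$
h(\xi)=(\xi-r)\sec\big(\kappa(R_0-2r-\xi)\big).
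$$

If $|\rho_i-\xi|\le r$, then $\xi-r\le\rho_i$ and $R_0-2r-\xi\le y_i$. So $h(\xi)\le\rho_i\sec(\kappa y_i)$ at such times $t<T$. Multiplying (4) by $h$ and integrating over $\xi$ gives

$$
2\pi T\,F(R_0-3r,T)=2\pi\int h\le 2r\sum_i\int_0^Tw_i\sec(\kappa y_i)\,dt\le2rnT=2\pi aT .
$$

Since $T>R_0-3r$, this proves (2). ∎

### B. Great-Circle Sweep Time Calculation

Lemma 1 is an equality along quarter great circles that leave the equator. We will send different groups of sweepers along different such arcs, so that they finish together at different depths.

Each group moves as a *comb*: a row of sweepers at a common radius that zigzags inward. Let $c$ be its ratio of tangential to radial speed. The area it sweeps per unit of depth and per unit of sensor length is

$$
E(c)=c\quad\text{(radial case)},\qquad E(c)=\sqrt{1+c^2}\quad\text{(free case)}.
$$

In the free case the sensors are held perpendicular to the motion.

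**Lemma 2.** *Fix a cell $C=\{\rho_1\le\rho\le\rho_2,\ 0\le\theta\le\alpha\}$ with $0<\rho_1<\rho_2$ and $0<\alpha\le\pi$. Fix $c,\mu>0$ with $\mu E(c)>\alpha\rho_2$. A team of $\lfloor\mu/(2r)\rfloor$ sweepers has a maneuver of duration*

$$
(\rho_2-\rho_1)\sqrt{1+c^2}+o(1)
$$

*that starts within $o(1)$ of the outer arc of $C$ and ends within $o(1)$ of its inner arc. For all large $n$ and all small $\nu$, it detects every evader that stays in $C$ throughout.*

The proof is in Appendix A.

**Theorem 2.** *Fix $R_0$ and $a$. As $n\to\infty$ and $\nu\to0$, at any relative rate,*

$$
V_sT_{\rm rad}\to S(R_0),\qquad V_sT_{\rm free}\to\max\Big\{R_0,\frac{R_0^2}{2a}\Big\}.
$$

*Proof.* The lower bounds follow from Theorem 1 and the continuity of $F$. We prove both upper bounds together. Fix $s$ larger than the claimed limit. In particular $s>R_0$.

*Step 1: routes.* Depth is measured inward from the boundary of the disk. A *route* consists of a final depth $\eta\le R_0$ and a function $c>0$ on $(0,\eta)$ whose *length* $\int_0^\eta\sqrt{1+c^2}\,dy$ equals $s$. Its *yield* at depth $y$ is $E(c(y))$ for $y<\eta$, and $0$ beyond.

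For each $b\le R_0$ we construct a measure on routes whose total yield is $1$ on $(0,b)$ and $0$ beyond. Let $g(b)$ denote its mass.

In the free case, take the single route with $\eta=b$ and $\sqrt{1+c^2}=s/b$, and give it mass $g(b)=b/s$.

In the radial case, put $\kappa=\pi/(2s)$ and use the great-circle routes

$$
c_\eta(y)=\frac{\cos\kappa\eta}{\sqrt{\sin^2\kappa\eta-\sin^2\kappa y}} .
$$

Here $\sqrt{1+c_\eta^2}=\cos\kappa y\big/\sqrt{\sin^2\kappa\eta-\sin^2\kappa y}$, whose integral over $(0,\eta)$ is $\pi/(2\kappa)=s$. Give $\eta\in(0,b)$ the density

$$
\frac{\sin\kappa\eta}{s\sqrt{\sin^2\kappa b-\sin^2\kappa\eta}} .
$$

With the substitution $q=\sin^2\kappa\eta$, the total yield at depth $y<b$ is

$$
\frac1\pi\int_{\sin^2\kappa y}^{\sin^2\kappa b}\frac{dq}{\sqrt{(\sin^2\kappa b-q)(q-\sin^2\kappa y)}}=1 .
$$

The mass is $g(b)=\frac2\pi\operatorname{arcosh}(\sec\kappa b)=\frac1s\int_0^b\sec\kappa y\,dy$.

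The integral $\int_0^{R_0}g$ equals $R_0^2/(2s)$ in the free case and $F(R_0,s)$ in the radial case. In both cases it is less than $a$.

*Step 2: finitely many routes.* Cut the disk into $M$ layers of thickness $\Delta=R_0/M$. Layer $\ell$ has outer radius $R_\ell=(M-\ell+1)\Delta$. Add the measures of Step 1 for $b=\Delta,2\Delta,\dots,M\Delta$, and multiply the sum by $2\pi\Delta$. The total yield in layer $\ell$ is then $2\pi R_\ell$. The total mass tends to $2\pi\int_0^{R_0} g<2\pi a$ as $M\to\infty$. Take $M$ so large that the mass is below $2\pi a-5\Delta$.

Associate with each route the vector in $\mathbb R^M$ of its average yields over the layers. The mean of a bounded random vector lies in the convex hull of its range. So finitely many routes $j$, with masses $\mu_j>0$, have the same total mass and the same total average yields.

For each layer $\ell$ that route $j$ enters, define $c_{j\ell}>0$ so that $E(c_{j\ell})$ is the route's average yield there. In the free case this is its constant value of $c$. In the radial case, the triangle inequality shows that $\Delta\sqrt{1+c_{j\ell}^2}$ is at most the route's length in that layer, except that its last layer may need up to $\Delta$ more. After increasing all masses slightly, we have

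$$
\sum_\ell\Delta\sqrt{1+c_{j\ell}^2}\le s+\Delta,\qquad
\sum_j\mu_jE(c_{j\ell})>2\pi R_\ell,\qquad
\sum_j\mu_j<2\pi a-5\Delta . \tag{5}
$$

The first two sums include only pairs for which route $j$ enters layer $\ell$.

*Step 3: teams.* Cut the disk into $Q\ge3$ equal wedges. In each wedge, give route $j$ a team of $\lfloor\mu_j/(2rQ)\rfloor$ sweepers. For $\ell<M$, divide the part of layer $\ell$ in the wedge into cells, one for each route that enters the layer. Take their angles $\alpha_{j\ell}$ proportional to $\mu_jE(c_{j\ell})$. By (5),

$$
(\mu_j/Q)\,E(c_{j\ell})>\alpha_{j\ell}R_\ell .
$$

Enlarge every cell slightly on all four sides, so that this strict inequality holds for its new angle and outer radius. For some $\sigma\in(0,\Delta)$, each enlarged cell contains the $\sigma$-neighborhood of the original one.

Each team applies Lemma 2 to its enlarged cells, from the outermost inward. It starts outside the disk. Moving between consecutive cells takes at most $2\pi R_0/Q$, up to terms that vanish with the enlargement and with $1/n$. For a small enough enlargement and large $n$, every team finishes by time $s+\Delta+7MR_0/Q$.

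*Step 4: the center.* By (5), at least $2\lceil\Delta/r\rceil$ sweepers remain when $n$ is large. They travel in along the ray $\theta=0$ and form two chains, each covering the radii $[0,2\Delta]$. One chain stays still while the other makes a full turn about the origin. This is finished by time $s+13\Delta$.

An undetected evader that stays within radius $2\Delta$ cannot cross the resting chain. Its angle remains in $(0,2\pi)$, so the turning chain meets it.

*Step 5: conclusion.* The duration of the protocol is bounded independently of $n$ and $\nu$. For small $\nu$, each evader therefore moves less than $\sigma$ in total. It stays in one enlarged cell or within radius $2\Delta$, and is detected. Choosing $s$ near the claimed limit, then $M$ large, then $Q$ large, completes the proof. ∎

## IV. Slanted Pincer Sweep

In this section $\nu\in(0,1)$ is fixed. Define

$$
m(k)=\begin{cases}\dfrac{1+3k^2}{1+k^2},&0\le k\le1,\\[2mm] 1+k,&k\ge1,\end{cases}
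\qquad
u(\rho)=\frac{1-\nu\,m(\omega\rho/a)}{m(\omega\rho/a)-\nu}. \tag{6}
$$

The function $u$ is decreasing and Lipschitz, with $u(0)=1$. We will show that it is the best inward speed of a sector protocol at radius $\rho$.

Both halves of the argument use the following inequality. If $\dot X^2+\dot\rho^2\le1$, then

$$
\sqrt{\omega^2\dot X^2+(\dot\rho-\nu)^2}\le1-\nu\dot\rho, \tag{7}
$$

with equality at unit speed. Indeed, the squares of the two sides differ by $\omega^2(1-\dot X^2-\dot\rho^2)$.

### A. Pincer Sweep Time Calculation

Assume $u(R_0)>0$. Use equal sectors, with neighboring sweepers mirror images of each other. They start in coincident pairs at radius $R_0$ and work in cycles. We maintain the following invariant.

**(I)** Every undetected evader lies on or inside the circle through the sensor centers.

Suppose a cycle starts at radius $\rho>3r$. Put

$$
\bar\rho=\rho+R_0/\sqrt n,\qquad k=\omega\bar\rho/a,\qquad \delta=\max\{0,(1-k^2)/2\}.
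$$

The *level* of a point at time $t$ is its radius minus $\nu t$. The level of an evader never increases. In the coordinates $X=\bar\rho\theta$ and level, each center follows three straight segments:

1. It lowers its level by $r(1-2\delta)$ at a fixed angle.
2. It crosses its sector while lowering its level by $2r\delta$.
3. It lowers its level by $r(1-2\delta)$ at a fixed angle.

It moves with $\dot X^2+\dot\rho^2=1$, which is possible in every direction because $\nu<1$. The cycle lasts $O(r)$. For large $n$ the radius therefore stays in $(r,\bar\rho)$, and the true speed is at most $1$.

Let $Z$ and $Z'=Z-2r(1-\delta)$ be the initial and final levels of the centers. Throughout segment 2, the sensors span all levels in $[Z',Z]$. Consider an undetected evader whose level at the end of the cycle is at least $Z'$. Its level lay in $[Z',Z]$ throughout, so it was between two sensors that closed on each other. This is impossible, and (I) is preserved.

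Let the cycle take time $\tau$ and reduce the radius by $d$. Then $d+\nu\tau=2r(1-\delta)$. Integrating the equality in (7) gives

$$
\tau+\nu d=2r\big(1-2\delta+\sqrt{k^2+\delta^2}\big)=m(k)\cdot2r(1-\delta).
$$

Hence $d/\tau=u(\bar\rho)$, and $d$ is of order $r$. The time needed to reach a radius in $(r,3r]$ is a Riemann sum tending to $\int_0^{R_0}d\rho/u(\rho)$.

When $\delta=0$, the outer tip follows the expanding wavefront across the sector, and the sweeper then advances inward. This is the spiral pincer sweep of [2]. Our protocol departs from it only inside radius $a/\omega$. Taking $\delta=0$ at every radius gives the same integral with $1+k$ in place of $m(k)$.

### B. Pincer Sweep End-game

A *closing move* is a motion at fixed radius in which the sweepers keep their cyclic order and every gap between neighbors vanishes at some moment. A pincer stroke is a closing move.

Evenly spaced sweepers also have a closing move with no clockwise motion. The odd sweepers advance by $2\pi/n$, then the even ones by $4\pi/n$, then the odd ones by $2\pi/n$.

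**Lemma 3.** *Fix $C\ge1$. Suppose (I) holds at a radius $\rho\in[r,Cr]$, with the sweepers in either of these two formations. For large $n$, closing moves of the corresponding kind and radial moves finish the search in time $O(r)$.*

*Proof.* A closing move takes time $O(r/n)$. It detects every evader whose radius stays in $[\rho-r,\rho+r]$ during the move. Afterwards, all undetected evaders have radius at most $\rho-r+o(r)$. An inward move of length $\min\{r/3,\rho-r\}$ thus preserves (I). After boundedly many repetitions, $\rho=r$. The sensors then span $[0,2r]$, and one more closing move detects all remaining evaders. ∎

### C. Optimality Among Sector Sweeps

The lower bound rests on a covering lemma, proved in Appendix B.

**Lemma 4.** *Let $k,D>0$, and let $\Gamma$ be a rectifiable curve in the strip $[0,k]\times\mathbb R$. Suppose the vertical unit segments centered on $\Gamma$ cover a rectangle of full width $k$ and height $D$. Then $\Gamma$ has length at least $m(k)D-1$.*

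**Theorem 3.** *Fix $R_0$, $a$ and $\nu\in(0,1)$. If $u(R_0)>0$, then*

$$
\lim_{n\to\infty}V_sT_{\rm sec}=\int_0^{R_0}\frac{d\rho}{u(\rho)}. \tag{8}
$$

*Otherwise $T_{\rm sec}\to\infty$.*

*Proof.* Sections IV-A and IV-B give the upper bound. For the lower bound, let $R\le R_0$ satisfy $u(R)>0$, and fix $T<\int_0^Rd\rho/u$. We show that for large $n$ no sector protocol finishes by time $T$. This also proves the last assertion, since the integral diverges as $R$ approaches a zero of $u$.

Suppose such protocols exist for infinitely many $n$. In each, choose a sector of angle at least $2\pi/n$. After a rotation it contains the open wedge $W=\{0<\theta<2\pi/n\}$. Beyond radius $r$, only the sweeper of this sector can detect an evader in $W$. Let $\rho_n(t)$ be the smaller of its radius and $2R_0$. Along a subsequence, $\rho_n$ converges uniformly on $[0,T]$ to a $1$-Lipschitz function $\rho$.

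*Step 1: a radius that is always crossed too fast.* By the area formula for Lipschitz functions, for almost every $y$ the set $\rho^{-1}(y)$ is a finite subset of $(0,T)$ on which $\dot\rho$ exists and is nonzero. Moreover,

$$
\int\sum_{t\in\rho^{-1}(y)}\frac{dy}{|\dot\rho(t)|}\le T .
$$

So for some such $y\in(0,R)$, every crossing time $t_j\in\rho^{-1}(y)$ has $v_j:=|\dot\rho(t_j)|>u(y)$. By (6), this means $m(\omega y/a)(v_j+\nu)>1+\nu v_j$. Choose $0<v_j'<v_j''<v_j$ with

$$
m(\omega y/a)(v_j'+\nu)>1+\nu v_j . \tag{9}
$$

Fix $\tau>0$ so that the intervals $J_j=[t_j-\tau,t_j+\tau]$ are disjoint and lie in $(0,T)$, and so that $|\rho(t)-y|\ge v_j''|t-t_j|$ on $J_j$.

*Step 2: surviving one crossing.* Suppose $\dot\rho(t_j)<0$. For an outward crossing, reverse the radial direction in what follows. Let $0<\varepsilon<\tau$. During $I=[t_j-\varepsilon,t_j+\varepsilon]$, consider *runners* with a fixed angle in $(0,2\pi/n)$ and with radius

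$$
y+z+\nu(t-t_j),\qquad |z|\le(v_j'+\nu)\varepsilon .
$$

Suppose all of them are detected during $I$. Let $\tilde\theta$ be the sweeper's angle clamped to $[0,2\pi/n]$. Put $y'=y-2\varepsilon$, so that $\rho_n\ge y'$ on $I$ for large $n$. The curve

$$
\Gamma(t)=\frac1{2r}\big(\omega y'\tilde\theta(t),\ \rho_n(t)-y-\nu(t-t_j)\big),\qquad t\in I,
$$

satisfies Lemma 4 with $k=\omega y'/a$ and $D=(v_j'+\nu)\varepsilon/r$. The two sides of the rectangle are covered because the covered set is closed. Bounding the length of $\Gamma$ by (7), we get

$$
2\varepsilon\,m(\omega y'/a)(v_j'+\nu)-2r\le2\varepsilon+\nu\big(\rho_n(t_j-\varepsilon)-\rho_n(t_j+\varepsilon)\big).
$$

For small $\varepsilon$ and then large $n$, this contradicts (9). So some runner survives $I$.

That runner starts at radius at most $y+v_j'\varepsilon$ and ends at radius at least $y-v_j'\varepsilon$. On $J_j$, we have $\rho\ge y+v_j''\varepsilon$ before $I$ and $\rho\le y-v_j''\varepsilon$ after $I$. For large $n$ the runner can therefore wait safely at its two endpoints. It survives all of $J_j$, within $3\varepsilon$ of radius $y$.

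*Step 3: joining the pieces.* Outside the intervals $J_j$, the distance $|\rho-y|$ has a positive lower bound independent of $\varepsilon$. Between consecutive intervals, an evader has a fixed positive time to move a distance $O(\varepsilon+1/n)$ inside $W$, staying within $3\varepsilon$ of radius $y$. Since $\nu>0$, it can do so undetected for small $\varepsilon$ and large $n$.

The evader waits before the first interval and after the last. If there are no crossings, it rests at radius $y$. It starts inside the disk and survives until time $T$, a contradiction. ∎

## V. Same-Direction Convoy Sweep

The same-direction protocols of [1] alternate sweeps with inward advances, and they sweep an extra angle in every cycle. A convoy that descends continuously avoids that cost.

**Theorem 4.** *Fix $R_0$, $a$ and $\nu\in(0,1)$ with $\nu R_0<\omega a$. There are radial protocols, in which no sweeper ever moves clockwise, whose finishing times $T_n$ satisfy*

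$$
\limsup_{n\to\infty}V_sT_n\le\int_0^{R_0}\frac{\sqrt{a^2+\rho^2}}{\omega a-\nu\rho}\,d\rho . \tag{10}
$$

*Proof.* Take $\nu'\in(\nu,1)$ such that $\nu'R_0<\omega'a$, where $\omega'=\sqrt{1-\nu'^2}$. The sweepers are evenly spaced at a common radius, initially $R_0+2r$. They move at unit speed according to

$$
\dot\rho=-\frac{\omega'a-\nu'\rho}{\sqrt{a^2+\rho^2}},\qquad
\rho\dot\theta=\frac{\nu'a+\omega'\rho}{\sqrt{a^2+\rho^2}},
$$

until $\rho=r\nu'/(\nu'-\nu)$. These equations give $\dot\rho+a\dot\theta=\nu'\sqrt{1+a^2/\rho^2}$.

Consider an undetected evader at $(\rho_e,\theta_e)$ during a time interval in which $|\rho_e-\rho|\le r$. It stays in one gap between sensors. Let $\phi\in(0,2\pi/n)$ be its angle measured from the sweeper behind it, and put

$$
\Phi=\rho_e-\rho+a\phi .
$$

Since $\rho_e\ge\rho-r\ge\rho\nu/\nu'$, the Cauchy–Schwarz inequality gives

$$
\dot\rho_e+a\dot\theta_e\le\nu\sqrt{1+a^2/\rho_e^2}\le\nu'\sqrt{1+a^2/\rho^2}.
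$$

Thus $\Phi$ does not increase. But $\Phi<r$ when $\rho_e=\rho-r$, and $\Phi>r$ when $\rho_e=\rho+r$. So no undetected evader crosses the ring of sensors.

When the descent ends, all undetected evaders lie within radius $\rho+r$. An outward radial move of length $r/(1-\nu)$ establishes (I), and Lemma 3 finishes the search in time $O(r)$. Letting $\nu'\downarrow\nu$ gives (10). ∎

## VI. Comparative Analysis of Pincer, Same-Direction and Optimal Sweeps

We first compare (8) and (10) at a fixed speed ratio.

**Theorem 5.** *Fix $R_0\ge a$ and $0<\nu\le1/4$, and suppose $u(R_0)>0$. Then Theorem 4 applies, and the integral in (10) is strictly smaller than the one in (8). Hence, for all large even $n$, a same-direction radial protocol is faster than every sector protocol.*

The calculation is in Appendix C.

Now let $n\to\infty$ and then $\nu\to0$. Put $x=R_0/a$, the ratio of the circumference to the combined sensor length. In units of $R_0/V_s$, the limiting times are as follows.

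- The spiral pincer takes $1+x/2$.
- The best sector protocol takes $3-\frac2x\arctan x$ for $x\le1$, and $1+\frac x2-\frac{\pi-3}{2x}$ for $x\ge1$.
- The convoy takes $\frac12\big(\sqrt{1+x^2}+\frac1x\operatorname{arsinh}x\big)$.
- The best radial protocol takes $S(R_0)/R_0$.
- The best free protocol takes $\max\{1,x/2\}$.

**Corollary 1.** *In this limit:*

1. *The spiral pincer takes at most twice the optimal time over all protocols, with equality exactly when $2nr=\pi R_0$.*
2. *The optimal radial time equals $R_0/V_s$ exactly when $2nr\ge16GR_0/\pi\approx4.665R_0$, where $G$ is Catalan's constant. The optimal sector time exceeds $R_0/V_s$ for every combined sensor length.*

*Proof.* The first claim compares $1+x/2$ with $\max\{1,x/2\}$. For the second, the classical integral $\int_0^{\pi/2}t/\sin t\,dt=2G$ gives $F(R_0,R_0)=8GR_0/\pi^2$. So $S(R_0)=R_0$ exactly when $a\ge8GR_0/\pi^2$. Finally, $m(k)>1$ for $k>0$. ∎

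The table gives rounded values of the five limits.

| $x$ | Spiral pincer | Best sector | Convoy | Best radial | Best free |
|---|---|---|---|---|---|
| $0.5$ | 1.25 | 1.15 | 1.04 | 1 | 1 |
| $1$ | 1.50 | 1.43 | 1.15 | 1 | 1 |
| $\pi^2/(8G)\approx1.347$ | 1.67 | 1.62 | 1.25 | 1 | 1 |
| $2$ | 2.00 | 1.96 | 1.48 | 1.21 | 1 |
| $4$ | 3.00 | 2.98 | 2.32 | 2.10 | 2 |

The spiral pincer is close to optimal in its own class. Most of its loss comes from assigning one sector to each sweeper.

## VII. Conclusions

For large, fast swarms launched from the boundary, the search time of the spiral pincer can be reduced by a factor of up to two, and no more. If the sensors must stay radial, the optimum is given by (1). At any fixed speed ratio, (8) is the limiting optimum for radial sensors with one sector per sweeper. A same-direction convoy improves on it under the conditions of Theorem 5.

Apart from Theorem 1, the theorems are asymptotic in $n$, and we give no rates of convergence. We have not determined the optimal radial or free time at a fixed positive ratio $V_T/V_s$.

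## Appendix A. Proof of Lemma 2

The centers share a common radius. Their initial angles are evenly spaced from $-n^{-1/3}$ to $\alpha+n^{-1/3}$. The angular spacing $\gamma$ satisfies

$$
\frac{\gamma\rho_2}{2r}\to\frac{\alpha\rho_2}{\mu}<E(c). \tag{11}
$$

**The maneuver.** Cut $[\rho_1,\rho_2]$ into $\lceil\sqrt n\rceil$ equal intervals. For each interval $[b,b']$, from the outermost inward, the comb makes a *leg*. Its radius falls from $b'+3r$ to $b-3r$, while all angles change by $d\theta=\pm(c/\rho_2)|d\rho|$. The centers move at unit speed, and the sign alternates from leg to leg. Between legs the comb moves radially outward by $6r$, and in the free case it turns its sensors meanwhile.

The angular offset of the comb is always $O(n^{-1/2})$, so it overhangs $C$ on both sides by much more than $\gamma$. During a leg, the ratio of tangential to radial speed is at most $c+o(1)$. Since $r\sqrt n\to0$, the duration is at most the stated one, and the team waits for any remaining time.

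**A meeting radius.** Let an evader of radius $\rho_e(t)$ stay in $C$. The *core* of a leg is the part with $b-r\le\rho\le b'+r$. The difference $\rho-\rho_e$ is positive at the start of the first core and negative at the end of the last.

From the end of one core to the start of the next, $\rho$ gains $2r$ while the evader moves $O(\nu r)$. For small $\nu$ the difference therefore has a net increase between cores. So it vanishes at some time $t^*$ in a core. Write $\lambda\rho_2$ for the common radius, where $\rho_1/\rho_2\le\lambda\le1$.

**Detection.** Consider the part of this leg in which $|\rho-\lambda\rho_2|\le2r$. It lasts $O(r)$. Use Cartesian coordinates centered at the evader's position at $t^*$, with the second axis pointing outward. Within distance $O(r)$, all positions agree with the following ideal motion up to a uniform error $O(r^2+\nu r)$:

- The evader rests at the origin of these coordinates.
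- At time $t^*$ the centers lie on the first axis with spacing $\lambda\rho_2\gamma$.
- The sensors translate in the direction $(\pm\lambda c,-1)$.

Each ideal sensor sweeps an interval of the first axis, centered at its position at $t^*$. The interval has length $2rE(\lambda c)\ge2r\lambda E(c)$. By (11), this exceeds the spacing by a fixed factor greater than $1$.

The nearest sensor therefore passes over the ideal evader at distance at most $(1-\beta)r$ from its center, for a fixed $\beta>0$. This happens at least time $r$ from either end of the part under consideration. The sensor's speed normal to itself is bounded below.

For large $n$ and small $\nu$, the true evader's signed distance from the true sensor's line thus changes sign. It vanishes within time $O(r^2+\nu r)$ of the ideal crossing. At that moment the evader is less than $r$ from the center, so it is detected. ∎

## Appendix B. Proof of Lemma 4

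Call the two sides of the strip *walls*. In each case below, we group the wall contacts of $\Gamma$ into finitely many *visits*. A visit is a subarc, possibly a single point, whose contacts are all with one wall. A visit of length $l$ covers at most $1+l$ of its wall. If there are $N$ visits of total length $L$, covering both sides of the rectangle requires

$$
N+L\ge2D. \tag{12}
$$

**Case $k\ge1$.** Let $B$ be the band $\frac12\le X\le k-\frac12$. Every vertical line in $B$ meets $\Gamma$ in at least $D$ points. So $\Gamma$ has length at least $(k-1)D$ inside $B$.

In each excursion outside $B$ that touches a wall, let the visit run from the first contact to the last. Between consecutive visits the curve goes to $B$ and back to a wall, which takes length at least $1$ outside $B$. By (12), the length outside $B$ is at least $L+N-1\ge2D-1$. The total length is at least $(k+1)D-1$.

**Case $k\le1$.** Let each visit run from the first to the last contact of a maximal run of contacts with one wall. The visits are separated by $N-1$ crossings from wall to wall. Put

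$$
A=\frac{2k^2}{1+k^2},\qquad\text{so that}\qquad (A/k)^2+(1-A)^2=1 .
$$

By the Cauchy–Schwarz inequality, a crossing with vertical variation $h$ has length at least $\sqrt{k^2+h^2}\ge A+(1-A)h$. Any other subarc, of length $l$ and vertical variation $h$, satisfies $l\ge Al+(1-A)h$. The total vertical variation of $\Gamma$ is at least $D-1$. Summing and using (12), the length of $\Gamma$ is at least

$$
A(N-1+L)+(1-A)(D-1)\ge(1+A)D-1=m(k)D-1 .\qquad ∎
$$

## Appendix C. Proof of Theorem 5

For $0\le\rho\le R_0$ write $K=\rho/a$ and $m=m(\omega K)$. The hypothesis $u(R_0)>0$ gives $\nu m<1$. From $\nu\le1/4$ we get

$$
1-\omega\le\min\{\nu^2,\tfrac1{30}\},\qquad(1+\nu)\omega^2\ge1 .
$$

If $\omega K\le1$, then $m\ge1+\omega^2K^2\ge K+1-\frac1{4\omega^2}\ge K+\frac12$. If $\omega K\ge1$, then $\nu\omega K<1$, so

$$
(1-\omega)K=\frac{\nu^2K}{1+\omega}\le\frac{\nu}{\omega(1+\omega)}<\frac17, \tag{13}
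$$

and again $m=1+\omega K\ge K+\frac12$. In both cases,

$$
(\omega-\nu K)-(1-\nu m)\ge\frac\nu2-\nu^2>0 .
$$

In particular $\omega-\nu K>0$, so Theorem 4 applies.

Subtracting $1$ from each integrand shows that the integrand of (8) minus that of (10) equals

$$
\frac{(1+\nu)(m-1)}{1-\nu m}-\frac{\sqrt{1+K^2}-\omega+\nu K}{\omega-\nu K}.
$$

This is at least $H(K)/(1-\nu m)$, where

$$
H(K)=(1+\nu)(m-1)-\sqrt{1+K^2}+\omega-\nu K .
$$

For $\omega K\ge1$, the bound $\sqrt{1+K^2}\le K+\frac12$ and (13) give

$$
H\ge\omega-\tfrac12-(1+\nu)(1-\omega)K>0 .
$$

For $\omega K\le1$, the bound $\sqrt{1+K^2}\le1+K^2/2$ gives

$$
H\ge H_0(K):=\frac{K^2}2-\frac K4-\frac1{30}.
$$

Hence $H>0$ whenever $K\ge1$. On $[0,1]$, the function $H_0$ changes sign once, from negative to positive, and $\int_0^1H_0=\frac1{120}>0$. The weight $1/(1-\nu m)$ is positive and increasing, so $\int_0^1H_0/(1-\nu m)\,dK>0$. Since $R_0/a\ge1$, the integral in (8) is strictly larger than the one in (10). ∎
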